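# Which Costs Need a Linear Boundary? The Exact Regret of Efficient Cost-Sensitive Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A common argument for cost-sensitive training is that a small model may contain the optimal decision boundary even when it cannot represent the label probabilities. We ask how much of this advantage a polynomial-time learner can realize. Suppose the Bayes classifier is linear, with a soft margin, for every cost parameter in a set $A\subseteq[0,1]$. Assuming subexponential hardness of continuous LWE, we determine the best efficiently attainable regret for every $A$ and every cost matrix on binary outcomes: it is the supremum of the conditional Bayes risk outside the closure of $A$. One cost-agnostic learner attains this value without knowing $A$ or the cost matrix. In particular, vanishing classification regret is attainable exactly when $A$ is dense, and omitting a single interval of vanishing length forces constant regret. This discontinuity requires boundaries that rotate with the cost. When they are parallel, the regret is at most proportional to the longest omitted interval.

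## 1 Introduction

A practitioner who knows the costs of different errors can build them into the training loss, or can learn a risk score and apply the costs afterwards. Finocchiaro, Shah, and Tambe (2025) separate these approaches under limited model capacity. When the class contains the Bayes decision boundary, they show that embeddings such as the weighted hinge are $\mathcal H$-consistent, while cross entropy followed by a threshold search need not be.

Their guarantee concerns hypotheses that approach the best surrogate risk in the class. Because their linear models have a saturating activation, finding such hypotheses is a nonconvex problem. Moreover, their theorem assumes a linear boundary at *one* cost, whereas their running example has one at *every* cost. We ask what happens between these two assumptions when the learner must be efficient.

For instance, suppose a clinic knows that a linear screening rule is optimal at its own cost ratio and at all nearby ratios. It seems that the shape of the boundary at ratios it will never use should be irrelevant. We show that, in the worst case, those ratios determine what it can learn.

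After an example in Section 2, we state the exact regret formula in Section 3. Section 4 attains it with a cost-agnostic learner, whose decisions can be compressed into one linear classifier. Section 5 contains the main technical contribution, a matching lower bound for all efficient learners. Section 6 shows that both rotation and the margin play an essential role.

## 2 Motivating example

In Example 1 of Finocchiaro et al., the features satisfy $x_2>0$, and the probability of a positive label is
$$p(x)=\sigma(2x_1/x_2),$$
where $\sigma$ is the logistic function. If a false positive costs $\alpha$ and a false negative costs $1-\alpha$, the optimal decision is positive when
$$2x_1-\mathrm{logit}(\alpha)\,x_2\ge0 .$$
Every contour of $p$ is a line, and the lines rotate with $\alpha$.

This structure helps a learner who ignores $\alpha$. Consider the region on which its current prediction is $v$. The residual $p(x)-v$ has the sign of the linear function $2x_1-\mathrm{logit}(v)x_2$. So either the prediction is correct on that region, or the residual correlates with a linear function and the prediction can be improved.

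The argument uses the contour at the learner's *prediction* $v$, not at the decision-maker's *cost* $\alpha$. If the contours near $v$ are not linear, the learner might get stuck predicting $v$ everywhere, even when the labels are almost deterministic. We will see that this is the only obstruction, and that no efficient learner avoids it.

## 3 Background and Related Work

Let $(X,Y)\sim P$ on $\mathbb R^d\times\{0,1\}$, with $\mathbb E\|X\|^2\le1$ and $p(x)=\Pr[Y=1\mid X=x]$. We write $h_w(x)=\mathbf 1\{\langle w,x\rangle\ge0\}$ and $\mathbb E[V;E]=\mathbb E[V\mathbf 1_E]$. Running times count real arithmetic operations.

### 3.1 Decision losses and regret

A cost matrix is a map $\ell:\mathcal R\times\{0,1\}\to[0,1]$, with $\mathcal R$ a finite set of decisions. We normalize so that $\min_r\ell(r,y)=0$ for each $y$, which leaves regret unchanged. For $v\in[0,1]$, put
$$\ell(r,v)=(1-v)\ell(r,0)+v\ell(r,1),\qquad B_\ell(v)=\min_r\ell(r,v),$$
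and let the link $\psi_\ell(v)$ select a minimizer. Both $\ell(r,\cdot)$ and $B_\ell$ are 1-Lipschitz, and $0\le B_\ell(v)\le\min\{v,1-v\}$. The regret of a decision rule is
$$\mathrm{Reg}_\ell(h)=\mathbb E\,\ell(h(X),Y)-\mathbb E\,B_\ell(p(X)).$$
The classification loss of Section 2, denoted $\ell^\alpha$, has $B_{\ell^\alpha}(v)=\min\{(1-\alpha)v,\alpha(1-v)\}$.

### 3.2 Distributional and computational assumptions

**Definition 1.** $P$ is *linear at* $a\in[0,1]$ if $h_{w_a}$ is Bayes optimal for $\ell^a$ for some unit vector $w_a$. For $\gamma\in(0,1]$, $P$ is *$(\gamma,\zeta)$-linear on $A$* if it is linear at every $a\in A$, and there is one function $\xi\ge0$ with $\mathbb E\xi(X)\le\zeta$ such that, for each $a\in A$, almost surely
$$(p(X)-a)\langle w_a,X\rangle\ \ge\ \gamma\big(|p(X)-a|-\xi(X)\big)_+ . \tag{1}$$

Linearity at $\alpha$ is essentially Assumption 1 of Finocchiaro et al. for linear models. Inequality (1) adds a soft margin, which comes for free when the features have a density, as in their example.

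**Proposition 2.** Let $X=(1,Z)/\sqrt2$, where $Z\in\mathbb R^m$ has a density and $\mathbb E\|Z\|^2\le1$. If $P$ is linear at every $a\in A$, then for each $\zeta\in(0,1)$ it is $(\gamma,\zeta)$-linear on $A$ for some $\gamma>0$. If each coordinate of $Z$ has conditional density at most $L\ge1$ given the others, one can take $\gamma=\zeta^{5/2}/(360Lm^{3/2})$.

Proofs omitted from the body appear in Appendix A.

**Definition 3.** A regret $r\ge0$ is *efficiently attainable* for $(\ell,A)$ if, for every $\varepsilon>0$, there are $\zeta>0$ and a learner with the following property. Given $d$ and $\gamma$, it runs in time $\mathrm{poly}(d,1/\gamma)$ and has expected regret at most $r+\varepsilon$ on every $P$ that is $(\gamma,\zeta)$-linear on $A$. The learner may depend on $\ell$ and $A$, and may return any polynomial-time decision rule.

Our lower bounds use *continuous LWE* (CLWE). Let $\omega=2\sqrt n$. A sample is a pair $(Z,\Phi)$, where $Z\in\mathbb R^n$ has density $e^{-\pi\|z\|^2}$. In the *null* case, $\Phi$ is independent and uniform on $\mathbb R/\mathbb Z$. In the *planted* case,
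$$\Phi=\omega\langle u,Z\rangle+\nu \bmod 1 .$$
Here $u$ is a uniformly random unit vector shared by all samples, and $\nu$ is independent noise with density $\beta^{-1}e^{-\pi\nu^2/\beta^2}$.

**Assumption 4.** No algorithm distinguishes the two cases for all large $n$:

- **(a)** with constant advantage in time $2^{n^{c}}$, for any fixed $c<1$, when $\beta=1/n$;
- **(b)** with inverse-polynomial advantage in polynomial time, when $\beta=n^{-C}$ for any fixed $C>0$.

Bruna et al. (2021) derive (b) from the quantum hardness of approximating worst-case lattice problems within polynomial factors. Part (a) is a subexponential version, of the kind used by Tiegel (2023).

### 3.3 Revisiting the main question

Our question is: *how does the best efficiently attainable regret depend on the set of costs at which the boundary is linear?* Define the **floor**
$$\rho_\ell(A)=\sup\{B_\ell(v):v\in[0,1]\setminus\overline A\},\qquad\sup\emptyset=0 .$$

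**Theorem 5.** Under Assumption 4(a), for every cost matrix $\ell$ and every $A\subseteq[0,1]$, the least efficiently attainable regret is $\rho_\ell(A)$.

For $\ell^\alpha$ with $0<\alpha<1$, this gives the following values.

| Costs $A$ with a linear boundary | Optimal regret |
|---|---|
| $\{\alpha\}$, or any nowhere dense set | $\alpha(1-\alpha)$ |
| an interval $[a,b]$ containing $\alpha$ | $\max\{(1-\alpha)a,\ \alpha(1-b)\}$ |
| all costs outside an open interval around $v$, however short | at least $\min\{(1-\alpha)v,\ \alpha(1-v)\}$ |
| any dense set | $0$ |

The first value is also achieved by ignoring the data and predicting 1 with probability $1-\alpha$.

**Related work.** Closest to our upper bound is Kalai (2007), who efficiently learns Lipschitz functions on the unit ball whose sublevel sets are all halfspaces. The case $A=[0,1]$ is in substance his theorem, although we need linearity only on the support. Globus-Harris et al. (2023) identify the weak learning condition under which multicalibration (Hébert-Johnson et al., 2018) implies Bayes optimality. The argument of Section 2 is an instance of that condition.

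The other known case is Massart noise. A margin halfspace with noise rate at most $\eta$ is linear on $[\eta,1-\eta]$. For the 0-1 loss our floor is then $\eta$, in agreement with the guarantee of Diakonikolas, Gouleakis, and Tzamos (2019). Nasser and Tiegel (2022) prove a matching statistical query bound, and Diakonikolas, Kane, Manurangsi, and Ren (2022) prove an $\Omega(\eta)$ bound from LWE. These lower bounds are no larger than the length of the omitted interval. They leave open whether omitting a short interval costs only a little, and we show that it can cost a constant.

## 4 A Cost-Agnostic Learner Attains the Floor

The learner is an instance of defensive forecasting (Vovk, Takemura, and Shafer, 2005), with the interpolation and rounding of Kakade and Foster (2004). See Noarov and Roth (2026) for a recent use in boosting. We claim no novelty for the algorithm or for Lemma 6.

Fix $K\ge1$ and $T=K^3$. For $j=0,\dots,K$, let $\lambda_j(v)=(1-|Kv-j|)_+$. Write $\bar x=(1,x)$, and initialize $\theta_0,\dots,\theta_K\in\mathbb R^{d+1}$ at zero. For $t=1,\dots,T$:

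1. Set $D_t(v,x)=\sum_j\lambda_j(v)\langle\theta_j,\bar x\rangle$. Let $f_t(x)$ be the least $v\in[0,1]$ with $D_t(v,x)\le0$, or $1$ if there is none.
2. Draw $(x_t,y_t)$, and add $(y_t-f_t(x_t))\lambda_j(f_t(x_t))\bar x_t$ to each $\theta_j$.

Finally, choose $f$ uniformly from $f_1,\dots,f_T$, draw $U$ uniformly from $[0,1)$, and return
$$F(x)=\lfloor Kf(x)+U\rfloor/K .$$
Since $D_t$ is piecewise linear in $v$, each round takes $O(Kd)$ operations.

Below, expectations cover both training and a fresh point $X$, and we suppress the argument $X$. Put $\kappa=1/K$, so that $|F-f|\le\kappa$, and define
$$E_j=\{F=j/K\},\qquad m_j=\mathbb E[(p-f)\bar X;E_j].$$

**Lemma 6.** For every $P$, $\sum_j\|m_j\|\le2\kappa$.

**Theorem 7.** Let $K=\lceil10/(\gamma\varepsilon)\rceil$. For every $A$, every $P$ that is $(\gamma,\zeta)$-linear on $A$, and every cost matrix $\ell$,
$$\mathbb E\,\mathrm{Reg}_\ell(\psi_\ell\circ F)\le\rho_\ell(A)+2\zeta+\varepsilon .$$
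If every point of $[0,1]$ is within $1/K$ of a point of $A$, the term $\rho_\ell(A)$ can be dropped.

*Proof.* Call $j$ *covered* if some $a\in A$ has $|a-j/K|\le\kappa$. In that case $|f-a|\le2\kappa$ on $E_j$, and (1) gives
$$\gamma(|p-a|-\xi)\le(p-f)\langle w_a,X\rangle+2\kappa\|X\|\quad\text{on }E_j .$$
By the Lipschitz bounds, the conditional regret of $\psi_\ell(F)$ is at most $2|p-F|\le2|p-a|+2\kappa$. So $E_j$ contributes at most
$$2\,\mathbb E\big[\kappa+\xi+2\kappa\|X\|/\gamma;\,E_j\big]+2\|m_j\|/\gamma .$$

If $j$ is not covered, then $v=j/K\notin\overline A$. The regret on $E_j$ is at most the loss there. The function $\ell(\psi_\ell(v),\cdot)$ is affine, has slope in $[-1,1]$, and equals $B_\ell(v)$ at $v$. So $E_j$ contributes at most
$$B_\ell(v)\Pr[E_j]+|\mathbb E[p-v;E_j]|\le(\rho_\ell(A)+\kappa)\Pr[E_j]+\|m_j\| .$$

Summing over $j$ and applying Lemma 6 bounds the regret by $\rho_\ell(A)+2\zeta+2\kappa+8\kappa/\gamma$. The last two terms total at most $\varepsilon$, and the first arises only from uncovered indices. ∎

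The predictor $F$ uses $K+1$ linear scores. Once the cost is known, one score suffices. The next result combines the distillation idea of Chen et al. (2020) with the inverse-margin weights of Chandrasekaran et al. (2024).

**Proposition 8.** Let $P$ be $(\gamma,\zeta)$-linear on $\{\alpha\}$, and let $h^\circ$ be any classifier. Using $\lceil(\gamma\varepsilon)^{-2}\rceil$ fresh samples, with $O(d)$ operations and one call to $h^\circ$ per sample, one can find $w$ with
$$\mathbb E\,\mathrm{Reg}_{\ell^\alpha}(h_w)\le\mathrm{Reg}_{\ell^\alpha}(h^\circ)+\zeta+\varepsilon .$$

Thus, for $\alpha\in A$, the floor is efficiently attainable by a linear classifier. The compression step uses $\alpha$, as the separation of Finocchiaro et al. suggests it should.

## 5 Cost-Sensitive Learners Cannot Beat the Floor

We now construct distributions with nearly deterministic labels whose contours are linear outside a tiny interval around $v$. To an efficient learner, their labels look like independent coins of bias $v$.

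**Theorem 9.** Suppose Assumption 4(a) holds. Fix a cost matrix $\ell$ and $v,\varepsilon,c\in(0,1)$. Put
$$\delta_d=2^{-(\log_2d)^c},\qquad A_d=[0,1]\setminus(v-\delta_d,v+\delta_d).$$
No $\mathrm{poly}(d)$-time learner has, for all large $d$, expected regret at most $B_\ell(v)-\varepsilon$ on every distribution with unit-norm features that is $(d^{-3},2/d)$-linear on $A_d$.

The range $c<1$ is sharp. For $c>1$ the omitted interval is shorter than any inverse polynomial, and Theorem 7 gives arbitrarily small regret in polynomial time.

Periodic labels were obtained from CLWE by Song, Zadik, and Bruna (2021). Varying the period, rejection sampling, and lifting to polynomial features are used by Diakonikolas et al. (2022), following Diakonikolas and Kane (2022). Our additional step is to make the label probability an entire function of controlled growth. Jensen's formula then controls all of its contours outside the interval at once.

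**Parameters.** Let $\eta=\varepsilon/6$. Choose a trigonometric polynomial $g:\mathbb R/\mathbb Z\to[0,1]$, of degree $N\ge1$, with
$$\int g=v,\qquad\int\min\{g,1-g\}\le\eta .$$
A Fejér mean of $\mathbf 1_{[0,v)}$ of sufficiently high order works. Set
$$M=\lceil n^c\rceil,\qquad R=2\pi N\sqrt M/\eta,\qquad s_\pm=1\pm\sqrt M/\omega .$$
Let $S$ be a sum of $M$ independent uniform variables on $[-1/R,1/R]$. Then $|S|\le\sqrt M\le\omega/2$ and $\mathbb E|S|\le\sqrt M/R=\eta/(2\pi N)$. Implicit constants may depend on $N$ and $\eta$.

**Sampling.** Given a CLWE sample $(Z,\Phi)$, draw $S$, and put $s=1+S/\omega$ and $Z'=Z/s$. Accept with probability
$$(s_-/s)^n\exp\big(-\pi(s_+^2-s^2)\|Z'\|^2\big),$$
and then draw $Y\sim\mathrm{Bern}(g(\Phi))$.

Given $S$, the density of $Z'$ is $s^ne^{-\pi s^2\|z\|^2}$. Its product with the acceptance probability is $s_-^ne^{-\pi s_+^2\|z\|^2}$, which does not depend on $S$. Hence a sample is accepted with probability $(s_-/s_+)^n=e^{-O(\sqrt{nM})}$. After acceptance, $Z'$ is distributed as $Z/s_+$ and is independent of $S$, whose law is unchanged.

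In the null case, $Y\sim\mathrm{Bern}(v)$ is independent of $Z'$. In the planted case, $\nu$ is independent of $(Z',S)$ and of acceptance, so $\Pr[Y=1\mid Z']=G(\langle u,Z'\rangle)$, where
$$G(t)=\mathbb E\,g\big((\omega+S)t+\nu\big)=v+\sum_{0<|j|\le N}c_j\,e^{2\pi ij\omega t}\left(\frac{\sin(2\pi jt/R)}{2\pi jt/R}\right)^{M}. \tag{2}$$
Here the $c_j$ are the Fourier coefficients of $\mathbb E\,g(\cdot+\nu)$, so $|c_j|\le1$.

The learner receives $X=\varphi_k(Z')$, where $\varphi_k$ is the injective map
$$\varphi_k(z)=\big((1,z)/\|(1,z)\|\big)^{\otimes k}$$
into the unit sphere of dimension $d=(n+1)^k$.

**Lemma 10.** There is a constant $C_1$ such that, for $k=\lceil C_1\sqrt{nM}\rceil$, all large $n$, and every $u$, the planted law of $(X,Y)$ is $(d^{-3},2/d)$-linear on $\{a\in[0,1]:|a-v|\ge4N2^{-M}\}$. Each of the corresponding boundaries has probability zero.

*Proof of Theorem 9.* We have $\log d=O(n^{(1+c)/2}\log n)$, so $(\log_2d)^c=o(M)$. Hence $\delta_d\ge4N2^{-M}$ for large $n$, and Lemma 10 shows that the planted distribution is in the stated class.

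Next we bound its Bayes risk. The variable $t=\langle u,Z'\rangle$ is a centered Gaussian with variance between $2/(9\pi)$ and $1/(2\pi)$. By Bernstein's inequality $g$ is $2\pi N$-Lipschitz, so
$$\mathbb E|G(t)-g(\omega t)|\le2\pi N\big(\mathbb E|S|\,\mathbb E|t|+\mathbb E|\nu|\big)\le\eta+o(1).$$
Since $\omega t\bmod1$ converges to the uniform distribution, for large $n$ we have
$$\mathbb E B_\ell(G(t))\le\mathbb E\min\{G(t),1-G(t)\}\le2\eta+o(1)\le\varepsilon/2 .$$

Suppose a learner violates the theorem. Run it on the generated samples to obtain $h$, generate one more sample, and output 1 with probability $\ell(h(X),Y)$. In the planted case the output is 1 with probability at most $B_\ell(v)-\varepsilon/2$. In the null case it is 1 with probability at least $B_\ell(v)$.

Each sample requires $e^{O(\sqrt{nM})}\le d$ CLWE draws in expectation. After a truncation that loses $o(1)$ advantage, the test runs in time $\mathrm{poly}(d)\le2^{n^{c'}}$, for any fixed $c'\in((1+c)/2,1)$. This contradicts Assumption 4(a). ∎

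*Proof of Theorem 5.* Theorem 7 shows that $\rho_\ell(A)$ is attainable. Suppose some $r<\rho_\ell(A)$ were also attainable. Choose $v\in(0,1)\setminus\overline A$ with $B_\ell(v)>r$, and apply Definition 3 with $\varepsilon=(B_\ell(v)-r)/2$. For large $d$ we have $A\subseteq A_d$ and $2/d\le\zeta$. Running the learner with $\gamma=d^{-3}$ contradicts Theorem 9. ∎

This also limits how well the $\mathcal H$-consistent surrogate of Finocchiaro et al. can be optimized.

**Corollary 11.** Suppose Assumption 4(a) holds, and fix $\alpha\in(0,1)$ and $r<\alpha(1-\alpha)$. No polynomial-time algorithm minimizes the $\alpha$-weighted hinge risk over $\mathcal H_{\rm lin}=\{2\sigma(\langle w,\cdot\rangle)-1\}$ to within expected excess $r$. This holds even for the distributions of Theorem 9 with a suitable $v\ne\alpha$, which are linear at $\alpha$.

*Proof.* At a score $q\in[-1,1]$, the conditional weighted hinge loss is
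$$(1-\alpha)p(1-q)+\alpha(1-p)(1+q).$$
It exceeds its minimum over $[-1,1]$ by $|p-\alpha|-q(p-\alpha)$. This is at least the conditional $\ell^\alpha$-regret of $\mathbf 1\{q\ge0\}$. On the hard distributions, scaling $w_\alpha$ to infinity approaches the pointwise minimum. So excess hinge risk over $\mathcal H_{\rm lin}$ bounds regret. Now choose $v\neq\alpha$ with $B_{\ell^\alpha}(v)>r$ in the proof of Theorem 9. ∎

## 6 The Roles of Rotation and Margin

### 6.1 Parallel contours

Suppose the linear boundaries are all thresholds of one score. Then short omitted intervals do little harm, however small the margin is.

**Proposition 12.** Suppose every point of $[0,1]$ lies in an interval $[a,b]$ with $a,b\in A$ and $b-a\le\delta$. Suppose (1) holds with $\langle w_a,X\rangle$ replaced by $\langle w,X\rangle-t_a$, where $w$ is a fixed unit vector and $t_a\in[-2,2]$ is nondecreasing in $a$. Then the learner of Theorem 7 satisfies
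$$\mathbb E|F-p|\le2\delta+\zeta+\varepsilon .$$
Its expected regret for every cost matrix is at most twice this bound.

The jump in Theorem 5 therefore requires rotation, the same feature that defeats a threshold search in the motivating example.

### 6.2 No margin

The motivating example extends to high dimension as the heteroskedastic logit model
$$p(x)=\sigma\!\left(\frac{\langle w,x\rangle}{\langle w',x\rangle}\right),\qquad\langle w',X\rangle>0\text{ almost surely}. \tag{3}$$
It is linear at every cost in $(0,1)$. For smoothed features, Proposition 2 and Theorem 7 learn it in polynomial time. Some such condition is necessary.

**Theorem 13.** Under Assumption 4(b), no learner runs in time $\mathrm{poly}(d,1/\varepsilon)$ and has expected $\ell^{1/2}$-regret at most $\varepsilon$ on every distribution with unit-norm features satisfying (3).

## 7 Conclusion and Discussion

A linear Bayes boundary at the target cost makes a cost-sensitive surrogate consistent. What an efficient learner can guarantee, however, depends on the boundaries at all the other costs. We have determined that dependence exactly, and knowing the target cost during training does not improve it. This is a worst-case statement, so it is compatible with the empirical gains that Finocchiaro et al. report.

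**Future work.** Our learner uses $O((\gamma\varepsilon)^{-3})$ samples, while $\tilde O((\gamma\varepsilon)^{-2})$ suffice under Massart noise (Chandrasekaran et al., 2024). We do not know whether the smaller rate is efficiently achievable for every $A$. The exact floors for parallel contours and for multiclass outcomes are also left open.

## A Deferred Proofs

### Proof of Proposition 2

Let $q=\lceil3/\zeta\rceil$. For each $b\in\{0,1/q,\dots,1\}$, let $C_b^+$ be the closed convex hull of the support of the law of $Z$ restricted to $\{p>b\}$. Define $C_b^-$ likewise from $\{p<b\}$. There are at most $10/\zeta$ such sets.

The *$r$-layer* of $C$ consists of the points $z\in C$ whose ball of radius $r$ is not contained in $C$. As $r\downarrow0$ it decreases to $\partial C$, which is Lebesgue-null. Choose $r\le1$ so that the layers have total probability at most $\zeta/3$. Call $z$ *bad* if it lies in a layer or $\|z\|^2>3/\zeta$, and put $\xi=\zeta/3+\mathbf 1_{\rm bad}$. Markov's inequality gives $\mathbb E\xi\le\zeta$.

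The left side of (1) is almost surely nonnegative, so we need only treat good $z$ with $|p-a|>\zeta/3$. Suppose $p>a+\zeta/3$; the other case is symmetric. There is a grid point $b$ with $a\le b<p$, and almost surely $z\in C_b^+$.

Write $w_a=(w_0,w')$ and $f(z)=w_0+\langle w',z\rangle$. The function $f$ is almost surely nonnegative on $\{p>b\}$, hence nonnegative on all of $C_b^+$. As $z$ is good, $f(z)\ge r\|w'\|$. Therefore
$$1\le|w_0|+\|w'\|\le f(z)+(1+\|z\|)\|w'\|\le f(z)(2+\|z\|)/r .$$
Thus $\langle w_a,x\rangle=f(z)/\sqrt2\ge r\sqrt\zeta/6$, which proves (1) with $\gamma=r\sqrt\zeta/6$.

For the quantitative claim, if $z$ is in the $r$-layer of $C$, then one of the $2m$ points $z\pm r\sqrt m\,e_i$ lies outside $C$. For a given sign and index $i$, such $z$ occupy an interval of length at most $r\sqrt m$ on each line parallel to $e_i$. So each layer has probability at most $2Lm^{3/2}r$, and $r=\zeta^2/(60Lm^{3/2})$ suffices. ∎

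### Proof of Lemma 6

By continuity, $D_t(f_t(x),x)$ is zero when $0<f_t(x)<1$, nonpositive when $f_t(x)=0$, and nonnegative when $f_t(x)=1$. Hence $(y-f_t(x))D_t(f_t(x),x)\le0$ for both labels. Since $\sum_j\lambda_j^2\le1$, round $t$ increases $\sum_j\|\theta_j\|^2$ by at most $\|\bar x_t\|^2$. The final vectors therefore satisfy $\mathbb E\sum_j\|\theta_j\|^2\le2T$.

Given $f$ and $X$, the event $E_j$ has probability $\lambda_j(f(X))$. Since $(x_t,y_t)$ is independent of $f_t$, it follows that $\mathbb E\theta_j=Tm_j$. By the Jensen and Cauchy–Schwarz inequalities,
$$\sum_j\|m_j\|\le\sqrt{2(K+1)/T}\le2/K .\qquad∎$$

### Proof of Proposition 8

Let $T=\lceil(\gamma\varepsilon)^{-2}\rceil$ and $w_1=0$. Iterate $w_{t+1}=w_t+(\gamma/\sqrt T)V_t$, where
$$V_t=\frac{(y_t-\alpha)\,x_t}{|\langle w_t,x_t\rangle|+\gamma}\,\mathbf 1\{h_{w_t}(x_t)\ne h^\circ(x_t)\},$$
and return a uniformly random one of $w_1,\dots,w_T$.

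At a point $x$, the conditional loss of $h_w$ minus that of $h^\circ$ is $\Delta=(h^\circ-h_w)(p-\alpha)$. Where the two classifiers disagree,
$$-(p-\alpha)\langle w,x\rangle=\Delta|\langle w,x\rangle|,\qquad(p-\alpha)\langle w_\alpha,x\rangle\ge\gamma(\Delta-\xi).$$
Adding these and dividing by $|\langle w,x\rangle|+\gamma$ gives at least $\Delta-\xi$. Where they agree, both $\Delta$ and the update vanish. Hence
$$\mathbb E[\langle V_t,w_\alpha-w_t\rangle\mid w_t]\ge\mathrm{Reg}_{\ell^\alpha}(h_{w_t})-\mathrm{Reg}_{\ell^\alpha}(h^\circ)-\zeta .$$
Telescoping $\|w_t-w_\alpha\|^2$ and using $\mathbb E\|V_t\|^2\le\gamma^{-2}$ gives
$$\frac1T\sum_t\mathbb E\langle V_t,w_\alpha-w_t\rangle\le\frac1{\gamma\sqrt T}\le\varepsilon .\qquad∎$$

### Proof of Lemma 10

Fix $a\in[0,1]$ with $|a-v|\ge4N2^{-M}$.

*Counting crossings.* For real $|t|\ge R$, equation (2) gives $|G(t)-v|\le2N2^{-M}$, and so $|G(t)-a|\ge2^{-M}$. Thus all real zeros of $G-a$ lie in $[-R,R]$. The function $G$ is entire, and $|\omega+S|\le3\omega/2$ gives
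$$|G(t)-a|\le(2N+2)e^{3\pi N\omega|t|}\qquad(t\in\mathbb C). \tag{4}$$
By Jensen's formula, the number of zeros in the disc $|t-R|\le2R$ is at most
$$\log_2\frac{\max_{|t-R|=4R}|G(t)-a|}{|G(R)-a|}=O(\omega R+M)=O(\sqrt{nM}).$$
This determines $C_1$. List the real zeros with multiplicity as $t_1,\dots,t_{k'}$, where $k'\le k$.

*A polynomial with the right sign.* Let $Q(t)=\pm\prod_i(t-t_i)$. The entire function $H=(G-a)/Q$ is real and nonzero on the real line, so we may choose the sign to make it positive there. For real $|t|\ge R+1$ we have $|Q|\ge1$, so $H\le1$. We also have $|Q|\ge1$ on the circle $|t|=R+1$. By (4) and the maximum principle, $|H|\le e^{O(k)}\le d$ inside that circle for large $n$. Consequently,
$$(G(t)-a)Q(t)\ge(G(t)-a)^2/d\qquad(t\in\mathbb R). \tag{5}$$

*Lifting.* With the same sign as in $Q$, define the unit vector
$$w_a=\pm\bigotimes_{i=1}^{k'}\frac{(-t_i,u)}{\sqrt{1+t_i^2}}\ \otimes\ (1,0)^{\otimes(k-k')} .$$
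Then
$$\langle w_a,\varphi_k(z)\rangle=\frac{Q(\langle u,z\rangle)}{(1+\|z\|^2)^{k/2}\prod_i\sqrt{1+t_i^2}} .$$
This has the sign of $p-a$ and vanishes with probability zero, so $P$ is linear at $a$.

For large $n$ we have $R^2\le n$, so the denominator is at most $d$ whenever $\|z\|^2\le n$. For such $z$, (5) yields
$$(p-a)\langle w_a,x\rangle\ge(p-a)^2/d^2\ge d^{-3}(|p-a|-1/d)_+ .$$
Take $\xi=1/d+\mathbf 1\{\|Z'\|^2>n\}$. Since $\mathbb Ee^{\pi\|Z'\|^2/2}\le2^{n/2}$, we have $\Pr[\|Z'\|^2>n]\le e^{-n}\le1/d$ for large $n$. ∎

### Proof of Proposition 12

Write $s=\langle w,X\rangle$ and fix $v=j/K$. We claim there are $t\in[-2,2]$ and $\Delta\ge0$ such that, almost surely,
$$(p-v)(s-t)\ge(\Delta+\gamma)(|p-v|-2\delta-\xi). \tag{6}$$
If $v\in A$, take $t=t_v$ and $\Delta=0$. Otherwise choose $a<v<b$ in $A$ with $b-a\le\delta$, and put $t=(t_a+t_b)/2$ and $\Delta=(t_b-t_a)/2$. By symmetry, suppose $p\ge v$.

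- If $p\le b$, then $s\ge t_a$ and $|p-v|\le\delta$. The left side of (6) is at least $-\delta\Delta$, which suffices.
- If $p>b$, then $s\ge t_b$. The left side is at least $(p-v)\Delta+(p-b)(s-t_b)$, and hence at least $(p-v)\Delta+\gamma(p-v-\delta-\xi)$, which also suffices.

Since $\|(-t,w)\|\le\sqrt5$, integrating (6) over $E_j$ gives
$$\mathbb E\big[|p-v|-2\delta-\xi;E_j\big]\le\frac{\sqrt5\,\|m_j\|+\kappa\,\mathbb E[\|X\|+2;E_j]}{\gamma}.$$
By Lemma 6, the right sides sum to at most $(2\sqrt5+3)\kappa/\gamma\le\varepsilon$. The regret bound follows because conditional regret is at most $2|F-p|$. ∎

### Proof of Theorem 13

Suppose such a learner exists. Take $d=(n+1)^2$ and $\varepsilon=1/(10\omega)$. For some constant $C\ge1$, training and one test point use at most $n^C$ samples. Set $\tau=n^{-C-3}$ and $\beta=\tau^2$.

*Sampling.* Keep a CLWE sample if $\Phi$ is within $\beta$ of an integer. In both cases $\Phi$ has density $1+o(1)$ uniformly, by Poisson summation, so each kept sample takes polynomial expected time. Independently draw a fair label $Y$ and $s$ uniform on $[1,2]$, and output
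$$X=\varphi_2(W),\qquad W=sZ+(2Y-1)\tau e_1 .$$

*Null case.* The kept $Z$ is Gaussian, so the laws of $W$ given the two labels are within total variation $O(\tau)$. Every classifier has $\ell^{1/2}$-loss at least $1/4-O(\tau)$.

*Planted case.* Except with probability $O(n^{-3/2})$, we have $|u_1|\ge n^{-2}$. Fix such a $u$, and put
$$\mu=\tau u_1,\qquad t=\langle u,Z\rangle,\qquad t'=\langle u,W\rangle=st+(2Y-1)\mu .$$
Let $P^*$ have the same feature distribution, with the label redrawn according to
$$p^*=\sigma\!\left(\frac{n\mu t'}{t'^2+\mu^2}\right).$$
After division by $1+\|W\|^2$, the numerator and denominator are linear in $X$. So $P^*$ satisfies (3).

We show that redrawing changes the joint law by $O(n^{3/2}\tau)$ in total variation. Let $J$ be the integer nearest $\omega t+\nu$. Among kept samples, $\Pr[J=0]=(1+o(1))/\omega$, and the event $|\nu|>\beta\sqrt n$ has probability at most $e^{-n}$. Outside that event, $|t-J/\omega|\le\beta$. Condition on such a pair $(t,\nu)$. This leaves $Y$, $s$, and the component of $Z$ orthogonal to $u$ independent, with their original laws.

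- If $J=0$, then $|st|\le2\tau^2\le|\mu|/2$. So $t'/\mu=(2Y-1)r$ for some $r\in[1/2,3/2]$. Since $r/(1+r^2)\ge2/5$, the redrawn label equals $Y$ except with probability at most $e^{-2n/5}$.
- If $J\ne0$, then $|t|\ge1/(2\omega)$ and $|t'|\ge1/(4\omega)$, so $|p^*-1/2|\le n\omega\tau$. It remains to check that $Y$ is nearly independent of $W$. The $u$-coordinate of $sZ$ is uniform on an interval of length $|t|$, so a translation of norm $2\tau$ changes its law by $O(\tau/|t|)$. Given a value of this coordinate in both intervals, the two orthogonal components are spherical Gaussians. Their scale factors lie in $[1,2]$ and differ by at most $2\tau/|t|$, and their means differ by at most $2\tau$. By Pinsker's inequality, the total distance is $O(\tau+\sqrt n\,\tau/|t|)=O(n\tau)$.

Over all $n^C$ samples, the distance from $P^*$ is therefore $O(n^{-3/2})$. The first case also shows that the Bayes risk of $P^*$ is at most $1/4-(1-o(1))/(4\omega)$. So the learner's expected test loss in the planted case is at most
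$$\frac14-\frac1{4\omega}+\frac1{10\omega}+o(1/\omega).$$
Outputting 1 with probability equal to the test loss distinguishes the two cases with advantage $\Omega(n^{-1/2})$ in polynomial time. This contradicts Assumption 4(b). ∎
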